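# Adaptive Lazy Gradient Descent is Instance-Optimal up to a Sharp Logarithm on Every Compact Convex Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online linear optimisation with bounded costs on a compact convex domain in $\mathbb R^d$. Against an i.i.d opponent, let $V_n$ be the least expected regret after $n$ turns for a player who knows the cost distribution. For each fixed $\varepsilon>0$ we give a step size rule for Online Lazy Gradient Descent with $O(\sqrt N)$ regret against adversarial opponents. Against every i.i.d opponent its expected regret is at most $(1+\varepsilon)\big(\sum_{n\le N}V_n/n-V_N\big)+O(\sqrt d)$. No curvature, gap or variance condition is needed. Hence, up to the additive term, not knowing the distribution costs a factor at most $(1+\varepsilon)(1+\log N)$ over $\max_{n\le N}V_n$. On every nontrivial strongly convex domain with $d\ge2$ the factor $\log N$ is optimal, including its constant. The order $\sqrt d$ is optimal over all domains.

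## 1 Introduction

In online linear optimisation a player chooses an *action* $x_n$ from a *domain* $X\subset\mathbb R^d$ on each turn $n$. An opponent then reveals a *cost vector* $a_n$ and the player pays $a_n\cdot x_n$. Performance is measured by the *regret* $R_N=\sum_{n=1}^N a_n\cdot x_n-\min_{x\in X}\sum_{n=1}^N a_n\cdot x$.

An algorithm is called *universal* if it has $O(\sqrt N)$ regret against all opponents and does much better against i.i.d opponents. What counts as much better has been settled one case at a time. Anderson and Leith show Online Lazy Gradient Descent has $O(\log N)$ expected regret on smooth strongly convex domains [1] and bounded pseudo-regret on polytopes [2]. Other rates hold under uniform convexity [21] or a Bernstein condition [15]. Each result starts from a sufficient condition for the problem to be easy.

We ask whether a single algorithm can get whatever rate is possible, for every domain and distribution. To make this precise we compare with an *informed player* who is told the distribution. That player does best by always playing a minimiser of the expected cost. Its expected regret $V_N$ is usually positive, because the best action in hindsight is fitted to the noise. No algorithm can have expected regret below $V_N$.

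The same quantity appears in [1] as the gap between expected regret and pseudo-regret. There it is shown to be bounded on strongly convex domains, and is added to a separately proved bound for pseudo-regret. We show the separate bound is unnecessary once the step size is allowed to adapt. On every domain the gaps $V_1,\dots,V_N$ control the whole regret, up to a term independent of $N$.

### Terminology and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for projection onto $X$, and $\log$ for the natural logarithm. The letter $C$ denotes an absolute constant whose value may change. Put $A_n=a_1+\dots+a_n$ and $A_0=0$.

For i.i.d costs with mean $a$ and covariance $\Sigma$, fix any $x^*\in\operatorname{argmin}\{a\cdot x:x\in X\}$. The pseudo-regret is $\mathbb P[R_N]=\mathbb E\sum_{n=1}^N a\cdot(x_n-x^*)$. Define

$$h(y)=\max_{x\in X}y\cdot(x^*-x),\qquad V_n=\mathbb E\,h(A_n),\qquad U_N=\sum_{n=1}^N\frac{V_n}{n}-V_N .$$

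Since $x_n$ is independent of $a_n$, every algorithm, informed or not, satisfies

$$\mathbb E[R_N]=\mathbb P[R_N]+V_N\ \ge\ V_N .\tag{1}$$

Online Lazy Gradient Descent with step size $\eta$ plays $x_n=\Pi_X(-\eta A_{n-1})$. Define its *potential* and its *lag* on turn $n$ by

$$M_\eta(y)=\min_{x\in X}\Big\{y\cdot x+\frac{\|x\|^2}{2\eta}\Big\},\qquad g_n(\eta)=a_n\cdot\Pi_X(-\eta A_{n-1})-M_\eta(A_n)+M_\eta(A_{n-1}).$$

The minimum is attained at $\Pi_X(-\eta y)$, so the player can compute the lag after each turn. We also write $M_\infty(y)=\min_{x\in X}y\cdot x$.

### Summary of Contributions

We use two assumptions.

**Assumption 1.** The domain $X\subset\mathbb R^d$ is nonempty, compact and convex. We have $\|x\|\le D$ on $X$ and $\|a_n\|\le L$ for all $n$, where $D,L>0$ are known to the player.

**Assumption 2.** The cost vectors are i.i.d.

In particular the minimiser need not be unique, the mean can be zero, and the covariance can be singular. Algorithm 1 uses a fixed step size, and falls back on the usual step size of order $1/\sqrt n$ when the recent lags are large.

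---

**Algorithm 1:** Adaptive Lazy Gradient Descent

**Data:** Parameters $\varepsilon\in(0,1]$ and $\eta\in(0,D/L]$.

1. **for** $\ell=1,2,4,8,\dots$ **do**
2. &emsp;Set $\eta_\ell=D/(L\sqrt\ell)$ and $G=0$.
3. &emsp;**for** $n=\ell,\dots,2\ell-1$ **do**
4. &emsp;&emsp;**if** $\eta>\eta_\ell$ and $G\le LD\sqrt\ell/\varepsilon$, play $\Pi_X(-\eta A_{n-1})$, receive $a_n$, and add $g_n(\eta)$ to $G$.
5. &emsp;&emsp;**else** play $\Pi_X(-\eta_\ell A_{n-1})$ and receive $a_n$.

---

The main result is Theorem 3. For $\eta=\varepsilon^4D/(L\sqrt d)$ it gives $R_N\le 11LD\sqrt N/\varepsilon$ under Assumption 1, and under both assumptions it gives

$$\mathbb E[R_N]\le(1+3\varepsilon)\,U_N+C\varepsilon^{-5}LD\sqrt d .$$

The coefficient of $U_N$ does not depend on the dimension, domain or distribution. By (1), if any algorithm has $O(N^\alpha)$ expected regret against a given distribution, with $\alpha>0$, then so does Algorithm 1. If any algorithm has bounded expected regret, then Algorithm 1 has $O(\log N)$.

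Theorem 4 shows the bound is sharp in four respects.

- On boxes, no algorithm can guarantee less than $U_N$.
- On every nontrivial strongly convex domain with $d\ge2$, the ratio to $\max_{n\le N}V_n$ is at least $(1-o(1))\log N$, even allowing an additive $N^{o(1)}$.
- An additive term of order $LD\sqrt d$ is needed on the cube.
- No sequence of step sizes fixed in advance gives both guarantees. This includes the sequence used in [1].

Theorem 5 gives a similar upper bound for $K$ experts, with additive term $O(\log K)$. For a known horizon it extends to bounded Lipschitz cost functions that are observed in full.

The main technical step is Proposition 1. It compares sums of different numbers of noise vectors on smooth convex test functions. By allowing a small dilation we make the errors summable over all sample sizes, whatever the covariance. This is why the additive term does not grow with $N$.

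## 2 Related Work

One line of work gives fast rates under conditions on the problem. On the simplex a suboptimality gap gives bounded pseudo-regret [10, 18]. Huang et al [12] analyse Follow-the-Leader (FTL) on curved domains and polytopes, and prove a logarithmic lower bound for ellipses. Our Theorem 4(b) refines their construction. Koolen et al [15] adapt to the Bernstein exponent. Tsuchiya and Ito [21] treat local curvature and uniformly convex domains, and also allow convex costs. For $\ell_p$ balls Mayo [17] removes a logarithmic factor from their rate, and computes exact coefficients in the logarithmic case. These works do not compare with the informed player on every instance. Section 5 derives several of their rates, for linear costs, from Theorem 3.

A second line combines FTL with a safe algorithm. Examples are FlipFlop [7], $(A,B)$-Prod [20] and SMART [5]. The last of these is called instance-optimal in the sense of matching the better of FTL and a worst-case bound. That leaves open how good FTL is, whereas we compare with all algorithms. The switching rule in Algorithm 1 is adapted from [5, 7], and the new content lies mainly in Theorem 1.

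Several other ingredients have precedents. The number $U_N$ is the expected advantage of the Be-the-Leader rule [14] over the best fixed action. For $d=1$ the sum $\sum V_n/n$ is Kac's formula [13] for the expected maximum of a random walk. The idea that overfitting on the sample mirrors excess cost on fresh data is the slope heuristic of Birgé and Massart [6]. The proof of Proposition 1 combines Stein-type interpolation [19] with the Gaussian shift inequality from differential privacy [8]. Privacy methods are applied to regret bounds in [3], and two-sided convex-order comparisons between sums and Gaussians are also studied in [22].

## 3 Bound for a Fixed Step Size

In this section the player uses the same step size on every turn.

**Theorem 1.** Under Assumptions 1 and 2, for all $\eta>0$, $\varepsilon\in(0,1]$ and $N\ge1$, the actions $x_n=\Pi_X(-\eta A_{n-1})$ give

$$\mathbb E[R_N]\le(1+\varepsilon)U_N+C\Big(\frac{D^2}{\eta}+\frac{\eta L^2d}{\varepsilon^9}\Big).$$

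We first explain the idea. The pseudo-regret on turn $n+1$ is the expected slope of a convex function $\Phi$ at $A_n$ in the direction $-a$. So it is controlled by how much $\Phi$ grows when we remove a little drift from $A_n$. Removing drift lowers the signal-to-noise ratio, and so does taking fewer samples. Indeed $A_n-\lambda na$ has about the same mean and covariance as $(1+\lambda)A_m$ for $m=(1-2\lambda)n$.

Suppose we may exchange these two vectors. The factor $1+\lambda$ then costs at most $\lambda V_m$, which produces the sum $\sum V_n/n$. What remains is the difference between $\Phi(A_m)$ and $\Phi(A_n)$, which telescopes on a logarithmic time scale.

The exchange needs care. Applying a Wasserstein bound such as [9] directly leaves a total error that grows at least like $\log N$. This would spoil the constant in the logarithmic case. We use the following instead, which is proved in Appendix I. A convex function is called *$\kappa$-smooth* if its gradient is $\kappa$-Lipschitz.

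**Proposition 1.** Let $v_1,v_2,\dots\in\mathbb R^d$ be i.i.d with mean zero and $\|v_i\|\le R$. Put $W_n=(v_1+\dots+v_n)/\sqrt n$. For each $\delta\in(0,1/16]$ there are $\beta_1,\beta_2,\dots\ge0$ with $\sum_n\beta_n\le11R^2d/\delta^4$ such that

$$\mathbb Ef(W_n)\le\mathbb Ef(\gamma W_m)+\kappa(\beta_n+2\beta_m)$$

for all $m,n\ge1$, all $\gamma\ge e^{4\delta}$, and all convex $\kappa$-smooth $f:\mathbb R^d\to\mathbb R$.

We apply it with $v_i=a_i-a$ and $R=2L$. The test functions are built from

$$\Phi(y)=\max_{x\in X}\Big\{y\cdot(x^*-x)+\frac{D^2-\|x\|^2}{2\eta}\Big\}.$$

**Lemma 1.** The function $\Phi$ is convex and $\eta$-smooth, with $\nabla\Phi(y)=x^*-\Pi_X(-\eta y)$. Moreover $h\le\Phi\le h+D^2/2\eta$, and $\Phi(ky)\le\Phi(y)+(k-1)h(y)$ for $k\ge1$.

*Proof.* The function is a maximum of affine functions with unique maximiser $\Pi_X(-\eta y)$. This gives convexity and the gradient. Smoothness follows since projections are 1-Lipschitz. The bounds on $\Phi$ follow from $0\le D^2-\|x\|^2\le D^2$. For the last claim write $ky=y+(k-1)y$ and maximise the two parts separately. $\square$

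**Lemma 2.** The sequence $V_n/n$ is nonincreasing and lies in $[0,2LD]$. In particular $U_N\ge0$.

*Proof.* We have $0\le h(y)\le2D\|y\|$ and $V_n/n=\mathbb Eh(A_n/n)$. The vector $A_{n+1}/(n+1)$ is the average of the $n+1$ vectors $(A_{n+1}-a_i)/n$, each distributed as $A_n/n$. Monotonicity follows from convexity of $h$. Finally $U_N=\sum_{n\le N}(V_n/n-V_N/N)$. $\square$

Write $\phi_n=\mathbb E\Phi(A_n)$ and $r_n=\mathbb E\,a\cdot(x_{n+1}-x^*)$. Then $0\le r_n\le2LD$ and $\mathbb P[R_N]=\sum_{n=0}^{N-1}r_n$.

**Lemma 3.** Let $\delta$ and $\beta_n$ be as in Proposition 1. For $1\le m\le n$ and $k\ge e^{4\delta}\sqrt{n/m}$ we have

$$(n-km)\,r_n\le\phi_m-\phi_n+(k-1)V_m+\eta n(\beta_n+2\beta_m).$$

*Proof.* Lemma 1 gives $r_n=-a\cdot\mathbb E\nabla\Phi(A_n)$. So by convexity

$$(n-km)r_n\le\mathbb E\Phi\big(A_n-(n-km)a\big)-\phi_n .$$

The function $f(w)=\Phi(kma+\sqrt n\,w)$ is convex and $\eta n$-smooth. For $\gamma=k\sqrt{m/n}\ge e^{4\delta}$ it satisfies

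$$f(W_n)=\Phi\big(A_n-(n-km)a\big),\qquad f(\gamma W_m)=\Phi(kA_m).$$

Apply Proposition 1, and then Lemma 1 to get $\mathbb E\Phi(kA_m)\le\phi_m+(k-1)V_m$. $\square$

*Proof of Theorem 1.* Let $\lambda\in(0,1/12]$ be chosen later, and put

$$\delta=\lambda^2,\qquad\theta=e^{-2\lambda},\qquad k=e^{\lambda+5\delta},\qquad c=1-e^{-\lambda+6\delta},\qquad T=\lceil2/\delta\rceil .$$

Write $B=D^2/\eta+\eta L^2d/\lambda^9$. The AM-GM inequality gives $LDT\le CB$. So for $N\le T$ we have $\mathbb E[R_N]\le 2LDT\le CB$, which suffices since $U_N\ge0$. Assume now $N>T$.

For real $t\ge T$ let $n=\lceil t\rceil$ and $m=\lceil\theta t\rceil$. Since $\theta\ge1/2$ we have $\theta t\ge1/\delta$. Therefore $t\le n\le e^\delta t$ and $\theta t\le m\le e^\delta\theta t$. It follows that $k\ge e^{4\delta}\sqrt{n/m}$ and $n-km\ge ct$. Since $r_n\ge0$, Lemma 3 gives

$$c\,r_{\lceil t\rceil}\le\frac{\phi_{\lceil\theta t\rceil}-\phi_{\lceil t\rceil}}{t}+(k-1)\frac{V_{\lceil\theta t\rceil}}{t}+2\eta\big(\beta_{\lceil t\rceil}+2\beta_{\lceil\theta t\rceil}\big).\tag{2}$$

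Integrate over $t\in[T,N]$. The left-hand side becomes $c\sum_{n=T+1}^Nr_n$. The measure $dt/t$ is invariant under scaling, so the first term on the right becomes

$$\int_{\theta T}^{T}\phi_{\lceil s\rceil}\frac{ds}{s}-\int_{\theta N}^{N}\phi_{\lceil s\rceil}\frac{ds}{s}\ \le\ 2\lambda\Big(2LDT+\frac{D^2}{2\eta}\Big)-(1-\theta)V_N .$$

Here we used Lemmas 1 and 2, which give $\phi_{\lceil s\rceil}\le2LDT+D^2/2\eta$ for $s\le T$ and $\phi_{\lceil s\rceil}\ge V_{\lceil s\rceil}\ge sV_N/N$ for $s\le N$.

The second term of (2) becomes

$$(k-1)\int_{\theta T}^{\theta N}V_{\lceil s\rceil}\frac{ds}{s}\le(k-1)e^\delta\sum_{n=1}^N\frac{V_n}{n}=(k-1)e^\delta(U_N+V_N).$$

The third becomes at most $10\eta\sum_n\beta_n\le440\,\eta L^2d/\lambda^8$.

Now divide by $c$. We have $c\ge\lambda/3$, and expanding the exponentials gives

$$\frac{(k-1)e^\delta}{c}\le1+C\lambda,\qquad\frac{1-\theta}{c}\ge2-C\lambda .$$

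The terms $r_0,\dots,r_T$ sum to at most $2LD(T+1)\le CB$. Hence for an absolute constant $C_0\ge1$,

$$\mathbb P[R_N]\le(1+C_0\lambda)(U_N+V_N)-(2-C_0\lambda)V_N+C_0B .$$

Add $V_N$ to both sides, and use both the equality and the inequality in (1). We get

$$\mathbb E[R_N]\le(1+C_0\lambda)U_N+2C_0\lambda\,\mathbb E[R_N]+C_0B .$$

Take $\lambda=\varepsilon/12C_0$ and rearrange. This finishes the proof since $(1+\varepsilon/12)/(1-\varepsilon/6)\le1+\varepsilon$. $\square$

## 4 Bound for Both Opponents

A fixed step size can have linear regret against an adversary. We now show Algorithm 1 repairs this while losing only a factor $1+\varepsilon$. Write $R_N^\eta$ for the regret of the fixed step size $\eta$ on the same cost vectors.

**Theorem 2.** Under Assumption 1, for every sequence of cost vectors and every $N$, Algorithm 1 gives

$$R_N\le\frac{11LD\sqrt N}{\varepsilon}\qquad\text{and}\qquad R_N\le(1+\varepsilon)R_N^\eta+\frac{5D^2}{\eta}.$$

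The proof uses only the definition of the lag and the following properties.

**Lemma 4.** For finite $s>0$ and $s\le s'\le\infty$ we have $0\le M_s-M_{s'}\le D^2/2s$ and $0\le g_n(s)\le sL^2/2$.

*Proof.* The first claim follows from $0\le\|x\|^2\le D^2$. The second holds because $M_s$ is concave with $s$-Lipschitz gradient $\Pi_X(-sy)$. $\square$

*Proof of Theorem 2.* Discard the turns after $N$. Each block $\{\ell,\dots,2\ell-1\}$ consists of a *bold run* (line 4) followed by a *safe run* (line 5), either of which may be empty. A run $p<n\le q$ with step size $s$ has total cost

$$M_s(A_q)-M_s(A_p)+\sum_{p<n\le q}g_n(s)\ \le\ M_{s'}(A_q)-M_{s'}(A_p)+\frac{D^2}{2s}+\sum_{p<n\le q}g_n(s)\tag{3}$$

for each $s'\ge s$. For a safe run the last two terms total at most $D^2/2\eta_\ell+\ell\eta_\ell L^2/2=LD\sqrt\ell$. We also use that the sum of $\sqrt\ell$ over powers of two $\ell\le z$ is at most $3.5\sqrt z$.

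For the first bound take $s'=\infty$ in every run. A nonempty bold run has $\eta>\eta_\ell$, so $D^2/2\eta\le LD\sqrt\ell/2$. Its lags total at most $LD\sqrt\ell/\varepsilon+\eta L^2/2$, and $\eta L^2\le LD$. So each block costs at most the increment of $M_\infty$ plus $3LD\sqrt\ell/\varepsilon$. Sum over the blocks.

For the second bound, the blocks with $\eta_\ell\ge\eta$ come first and have $\sqrt\ell\le D/L\eta$. Say they end on turn $p$. By (3) with $s'=\infty$ they cost at most

$$M_\infty(A_p)+3.5D^2/\eta\le M_\eta(A_p)+3.5D^2/\eta .$$

In each later block, the bold run costs exactly the increment of $M_\eta$ plus the final value of $G$. A safe run occurs only if $LD\sqrt\ell<\varepsilon G$. So by (3) with $s'=\eta$ it costs at most the increment of $M_\eta$ plus $\varepsilon G$. Sum over the blocks and use Lemma 4 to get

$$R_N\le\frac{4D^2}{\eta}+(1+\varepsilon)\sum_{n=1}^Ng_n(\eta).\tag{4}$$

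Finally $\sum_{n\le N}g_n(\eta)=R_N^\eta+M_\infty(A_N)-M_\eta(A_N)+M_\eta(0)\le R_N^\eta+D^2/2\eta$. $\square$

Theorems 1 and 2, with $(1+\varepsilon)^2\le1+3\varepsilon$, give the main result.

**Theorem 3.** Run Algorithm 1 with $\varepsilon\in(0,1]$ and $\eta=\varepsilon^4D/(L\sqrt d)$. Under Assumption 1 we have $R_N\le11LD\sqrt N/\varepsilon$ for all $N$. If Assumption 2 also holds, then for all $N$,

$$\mathbb E[R_N]\le(1+3\varepsilon)\Big(\sum_{n=1}^N\frac{V_n}{n}-V_N\Big)+\frac{CLD\sqrt d}{\varepsilon^5}.$$

Combining this with (1) gives a comparison with every other algorithm.

**Corollary 1.** Under Assumptions 1 and 2, let $R_n'$ be the regret of any algorithm, which may depend on the distribution. With the parameters of Theorem 3, Algorithm 1 gives

$$\mathbb E[R_N]\le(1+3\varepsilon)(1+\log N)\max_{n\le N}\mathbb E[R_n']+C\varepsilon^{-5}LD\sqrt d .$$

If $\mathbb E[R'_n]\le bn^\alpha$ for all $n\le N$, with $\alpha\in(0,1]$, the first term can be replaced by $(1+3\varepsilon)bN^\alpha/\alpha$.

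## 5 Examples

To apply Theorem 3 we only need to estimate $V_n$, which does not involve an algorithm. In this section Assumptions 1 and 2 hold and $\varepsilon$ is fixed. Write $S^+$ for the pseudo-inverse of a matrix $S$.

**Lemma 5.** Let $q\ge2$ and $p=q/(q-1)$. Let $S$ be positive semidefinite with range containing that of $\Sigma$. Suppose $a\cdot(x-x^*)\ge\big((x-x^*)^TS(x-x^*)\big)^{q/2}$ for all $x\in X$. Then

$$V_n\le(q-1)q^{-p}\,\big(\operatorname{tr}S^+\Sigma\big)^{p/2}\,n^{1-p/2}.$$

*Proof.* Let $z=\big((A_n/n-a)^TS^+(A_n/n-a)\big)^{1/2}$, so that $\mathbb Ez^2=\operatorname{tr}(S^+\Sigma)/n$. Cauchy-Schwarz gives $h(A_n/n)\le\max_{r\ge0}(zr-r^q)=(q-1)q^{-p}z^p$. Since $p\le2$, Jensen's inequality completes the proof. $\square$

**Curved Domains.** Call $X$ *$(\nu,q)$-uniformly convex* if it contains the ball of radius $\frac\nu2\alpha(1-\alpha)\|x-y\|^q$ about $\alpha x+(1-\alpha)y$, for all $x,y\in X$ and $\alpha\in[0,1]$. Here $\nu>0$, and strong convexity is the case $q=2$. Take $y=x^*$, minimise the expected cost over this ball, divide by $\alpha$, and let $\alpha\to0$. We get

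$$a\cdot(x-x^*)\ge\frac{\nu\|a\|}{2}\|x-x^*\|^q .\tag{5}$$

Suppose $a\ne0$. For $q=2$ Lemma 5 gives $V_n\le\operatorname{tr}\Sigma/(2\nu\|a\|)$, and so

$$\mathbb E[R_N]\le(1+3\varepsilon)\frac{\operatorname{tr}\Sigma}{2\nu\|a\|}\log N+O(1).$$

This is the rate of [1], with no smoothness assumption on the boundary. For $q>2$ we get $\mathbb E[R_N]=O\big(N^{(q-2)/(2q-2)}\big)$. For linear costs this removes the logarithmic factor in [21] on every uniformly convex domain, as [17] does for $\ell_p$ balls.

**Polytopes.** If $x^*$ is the only minimiser then $h$ vanishes near $a$. Hoeffding's inequality shows $V_n$ decays exponentially, so $\mathbb E[R_N]=O(1)$.

**Bernstein Conditions.** Suppose $\operatorname{Var}\big(a_1\cdot(x-x^*)\big)\le b\,(a\cdot(x-x^*))^\kappa$ on $X$ for some $\kappa\in(0,1)$. Lemma 5 with $S=\Sigma/b$ and $q=2/\kappa$ gives

$$U_N\le\frac{2-\kappa}{1-\kappa}\,(bd)^{\frac1{2-\kappa}}N^{\frac{1-\kappa}{2-\kappa}} .$$

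The corresponding rate for MetaGrad [15] has $d\log N$ in place of $d$.

## 6 Lower Bounds

In parts (a)–(c) below the algorithm may be randomised and may know $N$.

**Theorem 4.**

**(a)** Let $X=\prod_{j=1}^d[-w_j,w_j]$ and $\mu_1,\dots,\mu_d\in[0,1)$. For $s\in\{\pm1\}^d$ let the i.i.d cost vectors have independent $\pm1$ coordinates with means $s_j\mu_j$. Then $U_N$ does not depend on $s$, and for each $N$ every algorithm has $\mathbb E[R_N]\ge U_N$ for some $s$.

**(b)** Let $d\ge2$ and let $X$ be compact and strongly convex with more than one point. Suppose an algorithm has $\mathbb E[R_N]\le c_N\max_{n\le N}V_n+b_N$ for all $N$ and all i.i.d costs of norm at most 2. If $c_N\ge0$ and $0\le b_N\le N^{o(1)}$, then $\liminf c_N/\log N\ge1$.

**(c)** Let $X=[-d^{-1/2},d^{-1/2}]^d$ and $N\ge d$. For every algorithm there are i.i.d unit cost vectors with all $V_n=0$ and $\mathbb E[R_N]\ge\sqrt d/2$.

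**(d)** Let $X=[-1,1]$ and $x_n=\Pi_X(-\eta_nA_{n-1})$, with the $\eta_n>0$ fixed in advance. Let $b\ge1$ and let $N>16b^2$ be even. If $R_N\le b\sqrt N$ for all costs in $[-1,1]$, then some constant cost in $[-1,1]$ gives all $V_n=0$ and $R_N\ge\sqrt N/64b$.

*Proof of (a).* By symmetry $V_n$ does not depend on $s$. Draw $s$ uniformly. Both $R_N$ and $U_N$ are sums over coordinates, and the coordinates are independent. So we may assume $d=1$ and $w_1=1$.

Given the past, the conditional mean of $a_n$ is a nonnegative multiple of $\operatorname{sgn}A_{n-1}$, where $\operatorname{sgn}0=0$. Hence $x_n=-\operatorname{sgn}A_{n-1}$ minimises the expected regret. Since $A_n$ has steps $\pm1$,

$$|A_n|-|A_{n-1}|=a_n\operatorname{sgn}A_{n-1}+\mathbf 1\{A_{n-1}=0\}=a_n\operatorname{sgn}A_n-\mathbf 1\{A_n=0\}.$$

Summing the first identity shows the least expected regret is $\sum_{n=0}^{N-1}P(A_n=0)$. Exchangeability gives $\mathbb E[a_n\operatorname{sgn}A_n]=\mathbb E|A_n|/n$, and we have $V_n=\mathbb E|A_n|-n\mu_1$. So summing the second identity gives

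$$U_N=\sum_{n=1}^N\frac{\mathbb E|A_n|}{n}-\mathbb E|A_N|=\sum_{n=1}^NP(A_n=0).$$

This is at most the least expected regret because $A_0=0$. $\square$

In the last display, for $\mu_1>0$ we have $U_N\to1/\mu_1-1$ while $V_N\to0$ exponentially. Letting $\mu_1$ be small shows that no additive constant allows a coefficient below 1 for $U_N$. It also shows that the maximum in Corollary 1 cannot be replaced by its last term.

For (b) we use the van Trees inequality [11]. Let $s$ have a $C^1$ density on a bounded interval, vanishing at the endpoints and with Fisher information $J$. Suppose the data take finitely many values, with positive probabilities that are smooth in $s$ and have Fisher information at most $I$. Then for every Lipschitz $\psi$, every estimator has $\mathbb E(\hat\psi-\psi(s))^2\ge(\mathbb E\psi'(s))^2/(I+J)$.

*Proof of (b).* Choose orthonormal $u,v$ and let $\omega(s)=\max_{x\in X}(u+sv)\cdot x$. By (5) the maximiser $x(s)$ is unique, and

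$$(u+sv)\cdot(x(s)-x(t))\ge\tfrac\nu2\|x(s)-x(t)\|^2 .$$

Adding this to the same inequality with $s,t$ exchanged shows $x(s)$ is Lipschitz. Hence so is $\omega'(s)=v\cdot x(s)$. Let $\rho<\infty$ be the essential supremum of $\omega''$. Since $X$ has positive width in the direction $v$, the function $\omega$ is not affine and $\rho>0$.

For all $x\in X$ and all $s,t$ we have

$$(u+tv)\cdot x\le\omega(t)\le\omega(s)+\omega'(s)(t-s)+\tfrac\rho2(t-s)^2 .\tag{6}$$

Optimising over $t$ gives

$$\omega(s)-(u+sv)\cdot x\ge\frac{(v\cdot x-\omega'(s))^2}{2\rho}.\tag{7}$$

Fix $\delta\in(0,1)$. Draw $s$ from a squared-cosine density on a short interval around a Lebesgue point of $\omega''$, chosen so that $\mathbb E\omega''(s)\ge(1-\delta)\rho$. This density has finite Fisher information $J$. Let $\gamma\in(0,1]$ be small enough that $\gamma^2s^2\le\delta$ on the interval. Given $s$, let $a_n=-\gamma u-\zeta_nv$ for i.i.d signs $\zeta_n$ with mean $\gamma s$. Then $a=-\gamma(u+sv)$.

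Write $\bar\zeta_n$ for the sample mean. For each fixed $s$, (6) gives

$$V_n=n\gamma\big(\mathbb E\,\omega(\bar\zeta_n/\gamma)-\omega(s)\big)\le\frac{\rho}{2\gamma}.$$

Each sign carries Fisher information $\gamma^2/(1-\gamma^2s^2)\le\gamma^2/(1-\delta)$. Apply (7), and then van Trees to the estimator $v\cdot x_{n+1}$ of $\omega'(s)$. The pseudo-regret averaged over $s$ is at least

$$\frac{\gamma}{2\rho}\sum_{n=0}^{N-1}\frac{(1-\delta)^3\rho^2}{n\gamma^2+J}\ \ge\ (1-\delta)^3\frac{\rho}{2\gamma}\log\frac{N\gamma^2}{J}.$$

For large $N$ take $\gamma=1/(b_N+\log N)=N^{-o(1)}$. The hypothesis and (1) give $c_N\ge(1-\delta)^3\log(N\gamma^2/J)-2/\rho$. Divide by $\log N$, let $N\to\infty$, and then let $\delta\to0$. $\square$

*Proof of (c).* Draw $s\in\{\pm1\}^d$ uniformly. On each turn draw a uniform coordinate $j$ and let $a_n=s_je_j$. The point $x^*=-s/\sqrt d$ minimises every cost. So all $V_n=0$ and each turn contributes nonnegative regret. When $j$ first appears, $s_j$ is independent of the action, and that turn contributes $1/\sqrt d$ in expectation. On average at least $(1-1/e)d$ coordinates appear. $\square$

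*Proof of (d).* The costs $1,-1,1,-1,\dots$ give regret $\sum_{n\text{ even}}\min\{\eta_n,1\}\le b\sqrt N$. Since $4b/\sqrt N<1$, at least $N/4$ turns have $\eta_n\le4b/\sqrt N$. Against the constant cost $a=1/(8b\sqrt N)$ these turns have $x_n\ge-1/2$, so each contributes at least $a/2$. The other turns contribute nonnegative regret. $\square$

## 7 Experts and Nonlinear Costs

For $K$ experts the additive term can be made logarithmic in $K$. Let $X$ be the simplex in $\mathbb R^K$ with $K\ge2$, and let $a_n\in[0,1]^K$. In Algorithm 1 and the definition of the lag, replace $\Pi_X(-sy)$ by the Hedge weights proportional to $e^{-sy(j)}$. Use

$$M_s(y)=-\frac1s\log\Big(\frac1K\sum_{j=1}^Ke^{-sy(j)}\Big),\qquad D=\sqrt{2\log K},\qquad L=\frac12,\qquad\eta=\varepsilon .$$

**Theorem 5.** For $\varepsilon\in(0,1]$ this algorithm has $R_N\le8\sqrt{N\log K}/\varepsilon$ for all costs in $[0,1]^K$. If the costs are i.i.d then

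$$\mathbb E[R_N]\le e^{2\varepsilon}U_N+\frac{14\log K}{\varepsilon}.$$

*Proof.* The new potential comes from replacing $\|x\|^2/2$ by $\log K+\sum_jx(j)\log x(j)$, which lies in $[0,D^2/2]$. Hoeffding's lemma gives $0\le g_n(s)\le s/8$. So Lemma 4 holds, and hence so do Theorem 2 and (4). This proves the first claim.

For the second we use a self-concordance property of the kind in [4]. Fix $n$ and let $w(t)=-\frac{d^2}{dt^2}M_\eta(A_{n-1}+ta_n)$. This is $\eta$ times the variance of the entries of $a_n$ under the Hedge weights at $A_{n-1}+ta_n$. Between any two values of $t\in[0,1]$ each weight changes by a factor at most $e^\eta$. A variance is a minimum of weighted sums of squares, so $w(t)\le e^\eta w(1-t)$. With $z_n=\nabla M_\eta(A_n)$, Taylor's formula gives

$$g_n(\eta)=\int_0^1(1-t)w(t)\,dt\le e^\eta\int_0^1t\,w(t)\,dt=e^\eta\big(M_\eta(A_n)-M_\eta(A_{n-1})-a_n\cdot z_n\big).$$

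Since $z_n\in X$ is a symmetric function of $a_1,\dots,a_n$,

$$\mathbb E[a_n\cdot z_n]=\frac1n\mathbb E[A_n\cdot z_n]\ge a\cdot x^*-\frac{V_n}{n}.$$

Also $M_\eta(0)=0$ and $\mathbb EM_\eta(A_N)\le Na\cdot x^*-V_N+\log K/\eta$. Summing gives $\mathbb E\sum_{n\le N}g_n(\eta)\le e^\eta(U_N+\log K/\eta)$. Substitute into (4) and use $8+2e\le14$. $\square$

Now let $f_1,f_2,\dots:X\to[0,1]$ be i.i.d $\Lambda$-Lipschitz functions on a compact subset $X$ of the unit ball in $\mathbb R^d$. Suppose each function is revealed in full and $N$ is known. The informed player has expected regret

$$V_n=n\min_{x\in X}\mathbb Ef_1(x)-\mathbb E\min_{x\in X}\sum_{i\le n}f_i(x).$$

Take as experts a $1/(\Lambda N)$-net of $X$ with at most $(1+2\Lambda N)^d$ points, and sample the action from the weights. Passing to the net changes each $V_n/n$ by at most $1/N$. So it changes $U_N$ by at most 2, and it changes the regret by at most 1. Theorem 5 therefore gives

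$$\mathbb E[R_N]\le e^{2\varepsilon}U_N+\frac{Cd\log(2+\Lambda N)}{\varepsilon},$$

with no convexity assumption.

## 8 Conclusion

For bounded linear costs on any compact convex domain, the gaps between expected regret and pseudo-regret control how well an uninformed player can do. Lazy Gradient Descent with a simple switching rule achieves $U_N$, up to a factor arbitrarily close to 1 and an additive $O(LD\sqrt d)$. It also keeps $O(\sqrt N)$ regret against adversaries. We have not optimised the dependence on $\varepsilon$. Our optimality statements concern expected regret, and pseudo-regret can be much smaller when several actions tie for the minimum.

## Appendix I: Proof of Proposition 1

Let $\Sigma$ be the covariance of $v_1$. Almost surely each $v_i$ lies in the range of $\Sigma$, and on that range we write $|w|^2=w^T\Sigma^+w$. Let $Z,Z'\sim\mathcal N(0,\Sigma)$, let $v_0$ be a further copy of $v_1$, and let $u$ be uniform on $[0,1]$. All these variables are independent of each other and of $v_1,v_2,\dots$. Define

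$$Q=|uv_1-v_0|^2,\qquad\beta_n=R^2\,\mathbb E\exp\Big(-\frac{\delta^4n}{8Q}\Big).$$

Here and below, an exponential with zero in the denominator is read as 0. We have $\mathbb EQ=\frac43\operatorname{rank}\Sigma$, and $\sum_{n\ge1}e^{-n/z}\le z$ for $z>0$. Hence

$$\sum_n\beta_n\le\frac{8R^2\,\mathbb EQ}{\delta^4}\le\frac{11R^2d}{\delta^4}.$$

**Lemma 6.** For measurable $H:\mathbb R^d\to[0,b]$ and $w$ in the range of $\Sigma$,

$$\mathbb EH(Z+w)\le e^\delta\,\mathbb EH(Z)+2b\exp\Big(-\frac{\delta^2}{8|w|^2}\Big).$$

*Proof.* The case $w=0$ is clear. Otherwise the law of $Z+w$ has density $e^{\xi(z)}$ with respect to the law of $Z$, where $\xi(z)=w^T\Sigma^+z-|w|^2/2$. Splitting according to whether $\xi\le\delta$ gives

$$\mathbb EH(Z+w)\le e^\delta\,\mathbb EH(Z)+b\,P(\xi(Z+w)>\delta).$$

The variable $\xi(Z+w)$ is normal with mean $|w|^2/2$ and variance $|w|^2$. If $|w|^2\le\delta$, the probability is at most $\exp(-\delta^2/8|w|^2)$. Otherwise $2\exp(-\delta^2/8|w|^2)\ge1$, which also bounds the probability. $\square$

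**Lemma 7.** Let $\sigma_\pm=\sqrt{e^{\pm\delta}+\delta^2}$. Every convex $\kappa$-smooth $f$ satisfies

$$\mathbb Ef(\sigma_-Z)-\kappa\beta_n\le\mathbb Ef(W_n+\delta Z)\le\mathbb Ef(\sigma_+Z)+\kappa\beta_n .$$

*Proof.* Convolving with narrow symmetric bump functions approximates $f$ uniformly and preserves convexity and $\kappa$-smoothness. So assume $f$ is $C^2$ with $0\preceq\nabla^2f\preceq\kappa I$. For $c=e^{\pm\delta}$ define

$$F(t)=\mathbb Ef\big(\sqrt t\,W_n+\sqrt{c(1-t)}\,Z'+\delta Z\big).$$

This is continuous on $[0,1]$ and differentiable on $(0,1)$, with $F(0)=\mathbb Ef(\sigma_\pm Z)$ and $F(1)=\mathbb Ef(W_n+\delta Z)$.

Fix $t\in(0,1)$. Put $\tau=\sqrt{t/n}$ and $Y=\tau\sum_{i=2}^nv_i+\sqrt{c(1-t)}\,Z'$. Symmetry of the $v_i$ and Gaussian integration by parts in $Z'$ give

$$2F'(t)=\frac1\tau\,\mathbb E\,v_1\cdot\nabla f(Y+\delta Z+\tau v_1)-c\,\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2f(Y+\delta Z+\tau v_1)\big).$$

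From the first term subtract $\tau^{-1}\mathbb E\,v_1\cdot\nabla f(Y+\delta Z)=0$, and write the difference of gradients as an integral of the Hessian. In the second term replace $v_1$ by $v_0$, and then use $\Sigma=\mathbb Ev_1v_1^T$. We get

$$2F'(t)=\mathbb E\,v_1^T\nabla^2f(Y+\delta Z+\tau uv_1)\,v_1-c\,\mathbb E\,v_1^T\nabla^2f(Y+\delta Z+\tau v_0)\,v_1 .$$

This equals $\mathbb E[H(Z+w)-cH(Z)]$ for

$$H(z)=v_1^T\nabla^2f(Y+\tau v_0+\delta z)\,v_1,\qquad w=\frac{\tau}{\delta}(uv_1-v_0).$$

Convexity and smoothness give $0\le H\le\kappa R^2$. Also $|w|^2\le Q/(n\delta^2)$.

Condition on everything except $Z$. For $c=e^\delta$, Lemma 6 gives $F'(t)\le\kappa\beta_n$ after taking expectations. For $c=e^{-\delta}$, apply Lemma 6 to the function $H(\cdot+w)$ and the shift $-w$. This gives $F'(t)\ge-\kappa\beta_n$. Integrate over $t$. $\square$

*Proof of Proposition 1.* For any mean-zero $Y$, the map $s\mapsto\mathbb Ef(sY)$ is convex and minimised at 0. So it is nondecreasing for $s\ge0$. We use this fact three times.

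By Jensen's inequality, Lemma 7, and $\sigma_+\le e^{2\delta}$,

$$\mathbb Ef(W_n)\le\mathbb Ef(W_n+\delta Z)\le\mathbb Ef(e^{2\delta}Z)+\kappa\beta_n .\tag{8}$$

For the other direction we must remove the added Gaussian. Let $\alpha=1-\delta/\sigma_-\in(0,1)$ and $\sigma=\sigma_--\delta$. Then $\alpha\sigma_-=\sigma$ and $\alpha\delta=(1-\alpha)\sigma$. Apply Lemma 7 to $f(\alpha\,\cdot)$, and then use convexity:

$$\mathbb Ef(\sigma Z)-\alpha^2\kappa\beta_m\le\mathbb Ef\big(\alpha W_m+(1-\alpha)\sigma Z\big)\le\alpha\,\mathbb Ef(W_m)+(1-\alpha)\,\mathbb Ef(\sigma Z).$$

Rearrange and divide by $\alpha$. Since $\sigma\ge1-3\delta/2\ge e^{-2\delta}$, we obtain

$$\mathbb Ef(e^{-2\delta}Z)\le\mathbb Ef(\sigma Z)\le\mathbb Ef(W_m)+\kappa\beta_m .\tag{9}$$

Finally apply (9) to $f(e^{4\delta}\,\cdot)$, which is $2\kappa$-smooth because $e^{8\delta}\le2$. For $\gamma\ge e^{4\delta}$ this gives

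$$\mathbb Ef(e^{2\delta}Z)\le\mathbb Ef(e^{4\delta}W_m)+2\kappa\beta_m\le\mathbb Ef(\gamma W_m)+2\kappa\beta_m .$$

Together with (8) this proves the proposition. $\square$
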